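\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\xxt}{\xx^{(t)}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Migration Dynamics in Networks: An Elementary Proof of\\ Almost Sure Convergence to Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the opinion dynamics of Mai, Panageas and Vazirani \cite{MPV}, a population is divided among the vertices of a graph, and mass migrates along each edge towards the heavier endpoint. Their main theorem says that, on a fixed graph and with influence functions bounded by a constant below $1/2$, almost every initial population converges to one supported on an independent set. Their proof rests on the Center-Stable Manifold Theorem.

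We give a short, self-contained proof that replaces invariant manifolds by one change of variables and Fatou's lemma. It applies to all odd, strictly increasing, continuously differentiable influence functions with values in $[-1,1]$, including those whose derivative vanishes at zero. The same proof covers the global model of Kempe, Kleinberg, Oren and Slivkins \cite{KKOS} in discrete time, for selection parameter $\alpha>1$.
\end{abstract}

\section{Introduction}

When people drift from small groups to larger groups with similar views, one expects the groups that survive to be mutually dissimilar. Kempe et al.\ \cite{KKOS} modeled this with a graph whose vertices are the groups, called \emph{types}, and whose edges join types that can influence each other. They proved that their global model always converges, and that its Lyapunov stable equilibria are exactly those supported on independent sets. An unstable equilibrium can still attract some trajectories, so it remained to decide whether a uniformly random initial population ends on an independent set with probability one.

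Mai, Panageas and Vazirani \cite{MPV} answered this for a related discrete-time dynamics. If adjacent types $u,v$ have masses $\xx_u,\xx_v$, then in one step the amount
\[
\xx_u\xx_v\,\varphi_{uv}(\xx_u-\xx_v)
\]
passes from $v$ to $u$, where $\varphi_{uv}:[-1,1]\to[-1,1]$ is odd, increasing and continuously differentiable. Their main result states that every trajectory converges and that, if $\max|\varphi_{uv}|<1/2$ on all edges, the limit is supported on an independent set for almost every starting point \cite[Theorems 3.3 and 3.7, Corollary 3.11]{MPV}. This paper gives a simpler proof of that result. We do not discuss their second model, in which types are born and die.

\subsection{Our results and techniques}

We allow flows $\xx_u\xx_vF_{uv}(\xx_u,\xx_v)$, where $F_{uv}(a,b)$ is continuously differentiable, antisymmetric, nondecreasing in $a$, and strictly between $0$ and $1$ for $0\le b<a<1$. For these dynamics we prove that every trajectory converges (Theorem~\ref{thm:pointwise}), and that for Lebesgue almost every starting point the limit is supported on an independent set (Theorem~\ref{thm:zero}).

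Convergence follows from a single inequality. If we weight each mass by its rank, the weighted sum grows in every step by at least the amount of mass that moves. Hence trajectories have finite length.

For the second statement we compare two exponential rates. Suppose that both endpoints of an edge $uv$ survive, and let $R$ be the product of the asymptotic factors by which the other types shrink in one step. Along the trajectory, volume shrinks no faster than at rate $R$. However, $\xx_u-\xx_v$ must tend to zero exponentially fast, so the product
\[
|\xx_u-\xx_v|\prod_{w\ne u,v}\xx_w
\]
shrinks strictly faster than at rate $R$. The region in which this product is so small does not have enough volume to hold the images of a set of positive measure under an injective map.

For comparison, the proof in \cite{MPV} obtains convergence from a quadratic potential, a procedure that reroutes flows, an analysis of limit sets and a second, local potential. It then finds an unstable eigenvalue, transfers it to a projected system, applies the Center-Stable Manifold Theorem at each unstable fixed point, extracts a countable subcover and pulls back the resulting manifolds. We need none of these steps, and the only outside results we use are the textbook facts in Section~\ref{sec:basics}.

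The simpler argument also gives more. It does not need the bound $1/2$. It handles the case $\varphi_{uv}'(0)=0$, which the statement in \cite{MPV} allows but in which there may be no unstable eigenvalue (Remark~\ref{rem:flat}). Finally, it applies to the discrete-time global model of Kempe et al.\ with $\alpha>1$, an extension anticipated in \cite{MPV}.

\subsection{Related work}

The proof in \cite{MPV} is the only earlier proof of the theorem that we know. Its route through center-stable manifolds is the usual one for results of this kind. It was used for multiplicative weights in \cite{MPP} and developed into a general theorem by Lee et al.\ \cite{Lee}; see \cite{MB} for a recent non-autonomous version. From \cite{MPV} we borrow two observations, which we prove again: the heaviest type in a surviving component eventually stops losing mass, and the Jacobian at a fixed point is block triangular.

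Our potential combines the monotone quantities of Kempe et al.\ \cite[Lemma 3.3]{KKOS}, who showed that the total mass of the $k$ lightest types never increases. Hendrickx and Tsitsiklis \cite{HT} had used weighted sums of sorted coordinates to bound the total flow in consensus systems. Our injectivity lemma has a classical counterpart for constant antisymmetric coefficients, namely that Volterra quadratic operators are homeomorphisms of the simplex \cite{Gan}.

Volume arguments are well established in evolutionary game theory. They show that mixed equilibria of multi-population replicator dynamics are not asymptotically stable \cite{EA}, and Flokas et al.\ \cite{Flokas} extend this to continuous-time regularized learning. The argument closest to ours is that of Hirota \cite{Hirota}. For a replicator flow that preserves volume in log-ratio coordinates, it shows that an exceptional set is null by confining its images to regions that are exponentially thin in one direction and polynomially wide in the others. Our last step rests on the same principle. Here no exact conservation law is used, and a determinant inequality at the limit point takes its place.

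\medskip
\noindent\textbf{Organization:} Section~\ref{sec:prelims} sets up the dynamics and lists the facts from analysis that we use. Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:conclusion} mentions two questions that it does not answer.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation:} Throughout, $G=(V,E)$ is a simple graph on $n\ge2$ vertices, and $N_u$ is the set of neighbors of $u$. We write $\Delta_n$ for the simplex of probability vectors on $V$ and $\Delta_n^\circ$ for its subset of strictly positive vectors. A type $u$ is \emph{active} in $\xx$ if $\xx_u>0$. Integrals and null sets refer to $(n-1)$-dimensional Lebesgue measure, so $\Delta_n\setminus\Delta_n^\circ$ is null.

\subsection{Migration dynamics}\label{sec:model}

Each edge $uv$ carries a continuously differentiable function $F_{uv}=F_{vu}:[0,1]^2\to[-1,1]$. We assume throughout that
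\begin{enumerate}
\item[(A1)] $F_{uv}(a,b)=-F_{uv}(b,a)$;
\item[(A2)] $F_{uv}(a,b)$ is nondecreasing in $a$, and hence nonincreasing in $b$;
\item[(A3)] $0<F_{uv}(a,b)<1$ whenever $0\le b<a<1$.
\end{enumerate}
The flow from $v$ to $u$ is $f_{v\to u}(\xx)=\xx_u\xx_vF_{uv}(\xx_u,\xx_v)=-f_{u\to v}(\xx)$. The update rule $g$ is
\begin{equation}\label{eq:dynamics}
g_u(\xx)=\xx_u+\sum_{v\in N_u}f_{v\to u}(\xx)=\xx_u\,r_u(\xx),
\qquad\text{where}\quad
r_u(\xx)=1+\sum_{v\in N_u}\xx_vF_{uv}(\xx_u,\xx_v).
\end{equation}
The trajectory of $\xx$ is the sequence of iterates $\xxt=g^t(\xx)$.

The dynamics of \cite{MPV} is the case $F_{uv}(a,b)=\varphi_{uv}(a-b)$. Condition (A3) holds because $0=\varphi_{uv}(0)<\varphi_{uv}(a-b)<\varphi_{uv}(1)\le1$.\footnote{Under the hypothesis $\max|\varphi_{uv}|<1/2$ of \cite{MPV}, conditions (A1)--(A3) also hold if ``increasing'' means nondecreasing, provided that $\varphi_{uv}(z)>0$ for $z>0$. This proviso is implicit in their description of the fixed points, and the theorem needs it: if $\varphi_{uv}$ vanishes near $0$, a single edge already has an interval of fixed points with both types active.}
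The flows of the global model of \cite[Equation (1)]{KKOS}, with selection parameter $\alpha>1$ and switching probability $q\in(0,1]$, are the case
\begin{equation}\label{eq:kempe}
F_{uv}(a,b)=\frac{q}{1+(\alpha-1)b}-\frac{q}{1+(\alpha-1)a},
\end{equation}
which also satisfies (A1)--(A3).

For $\xx\in\Delta_n$ put $\theta(\xx)=\max_{uv\in E}|F_{uv}(\xx_u,\xx_v)|$, with $\theta=0$ if there are no edges. Then $r_u(\xx)\ge1-\theta(\xx)\ge0$. If two types are active, all coordinates are below $1$, so (A1) and (A3) give
\begin{equation}\label{eq:positive}
\theta(\xx)<1\quad\text{and}\quad r_u(\xx)>0\ \text{ for all }u,\qquad\text{whenever $\xx$ has at least two active types.}
\end{equation}
Since flows conserve total mass, $g$ maps $\Delta_n$ into $\Delta_n$ and $\Delta_n^\circ$ into $\Delta_n^\circ$.

\subsection{Definitions and basics}\label{sec:basics}

Formula \eqref{eq:dynamics} defines a $C^1$ map on $[0,1]^n$ that preserves the sum of the coordinates. Its $n\times n$ Jacobian $J(\xx)$ therefore preserves $H=\{\zz:\sum_u\zz_u=0\}$ and induces the identity on $\mathbb{R}^n/H$. So $\det J(\xx)$ equals the determinant of $J(\xx)$ on $H$, which is the Jacobian determinant of $g$ as a map of the simplex.

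We use three standard facts.
\begin{itemize}
\item \emph{Change of variables.} If $U\subseteq\mathbb{R}^d$ is open and $T:U\to\mathbb{R}^d$ is injective and $C^1$ with invertible derivative, then $\int_U(h\circ T)\,|\det DT|=\int_{T(U)}h$ for every Borel function $h$ with values in $[0,\infty]$.
\item \emph{Fatou's lemma.} Measurable functions $h_t$ with values in $[0,\infty]$ satisfy $\int\liminf_t h_t\le\liminf_t\int h_t$.
\item \emph{Ratios and roots.} If $a_t>0$ and $a_{t+1}/a_t\to\lambda$, then $a_t^{1/t}\to\lambda$.
\end{itemize}

\section{Almost sure convergence to independent sets}\label{sec:main}

We first show that trajectories converge and that surviving neighbors approach each other exponentially fast. Next we show that $g$ is injective on $\Delta_n^\circ$ and bound its Jacobian determinant at limit points. One integral then finishes the proof.

\subsection{Point-wise convergence}

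\begin{theorem}[\textbf{Point-wise convergence}]\label{thm:pointwise}
Assume (A1)--(A3). Every trajectory in $\Delta_n$ converges to a fixed point $\pp$ at which all flows vanish.
\end{theorem}

\begin{proof}
Let $P(\xx)=\max_\sigma\sum_u\sigma(u)\xx_u$, where $\sigma$ ranges over the bijections $V\to\{1,\dots,n\}$. A maximizer $\sigma$ for $\xx$ has $\sigma(u)>\sigma(v)$ whenever $\xx_u>\xx_v$, since otherwise swapping the two values would increase the sum. Mass flows only towards heavier types, so
\[
P(g(\xx))\ge\sum_u\sigma(u)g_u(\xx)
=P(\xx)+\sum_{uv\in E}\bigl(\sigma(u)-\sigma(v)\bigr)f_{v\to u}(\xx)
\ge P(\xx)+\sum_{uv\in E}|f_{v\to u}(\xx)|.
\]
As $0\le P\le n$, we get $\sum_t\sum_{uv\in E}|f_{v\to u}(\xxt)|\le n$. Thus the trajectory has finite length and converges. The flows tend to zero, so by continuity they vanish at the limit.
\end{proof}

\noindent\textbf{Structure of limits.} Let $\pp$ be such a limit. By (A3), adjacent active types have equal mass in $\pp$. If $w$ is active, then $r_w(\pp)=1$ because $\pp$ is fixed. If $w$ is inactive and has an active neighbor, then $r_w(\pp)=1-\sum_{z\in N_w}\pp_zF_{wz}(\pp_z,0)<1$.

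\begin{lemma}[\textbf{Ties form exponentially fast}]\label{lem:tie}
Suppose that $\xxt\to\pp$ and that both endpoints of an edge $uv$ are active in $\pp$. Then $|\xxt_u-\xxt_v|=O(\rho^t)$ for some $\rho\in(0,1)$. The constants may depend on the trajectory.
\end{lemma}

\begin{proof}
Let $C$ be the component containing $u$ and $v$ in the subgraph induced by the active types of $\pp$. All its types have the same limit $c>0$. Let $B$ be the set of types outside $C$ that have a neighbor in $C$. Each $w\in B$ is inactive and satisfies $r_w(\xxt)\to r_w(\pp)<1$. Hence $\sum_{w\in B}\xxt_w=O(\rho^t)$ for some $\rho\in(0,1)$. This sum bounds the change in the total mass of $C$ at step $t$. Adding the changes from time $t$ onwards gives
\begin{equation}\label{eq:deficit}
\sum_{z\in C}\bigl(c-\xxt_z\bigr)=O(\rho^t).
\end{equation}
For large $t$, every type in $C$ is heavier than every type in $B$, so a heaviest type of $C$ loses no mass. Thus $\max_{z\in C}\xxt_z$ is eventually nondecreasing, and from then on it is at most its limit $c$. All terms in \eqref{eq:deficit} are then nonnegative, so each of them is $O(\rho^t)$.
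\end{proof}

\subsection{Injectivity and the Jacobian}

\begin{lemma}[\textbf{Injectivity}]\label{lem:injective}
For all $\xx,\yy\in\Delta_n$,
\begin{equation}\label{eq:lower}
\norm{g(\xx)-g(\yy)}_1\ge\bigl(1-\theta(\yy)\bigr)\norm{\xx-\yy}_1.
\end{equation}
Consequently, on $\Delta_n^\circ$ the map $g$ is injective and $\det J$ does not vanish.
\end{lemma}

\begin{proof}
Let $S=\{u:\xx_u>\yy_u\}$ and $m=\sum_{u\in S}(\xx_u-\yy_u)=\sum_{v\notin S}(\yy_v-\xx_v)=\frac12\norm{\xx-\yy}_1$. For an edge $uv$ with $u\in S$ and $v\notin S$, condition (A2) gives $F_{uv}(\xx_u,\xx_v)\ge F_{uv}(\yy_u,\yy_v)$. Hence
\[
f_{v\to u}(\xx)-f_{v\to u}(\yy)\ge(\xx_u\xx_v-\yy_u\yy_v)F_{uv}(\yy_u,\yy_v)
\ge-\theta(\yy)\bigl[(\xx_u-\yy_u)\xx_v+\yy_u(\yy_v-\xx_v)\bigr].
\]
The bracket is nonnegative for all pairs $u\in S$, $v\notin S$, and its sum over these pairs is $m\bigl(\sum_{v\notin S}\xx_v+\sum_{u\in S}\yy_u\bigr)\le m$. Flows inside $S$ cancel, so
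\[
\tfrac12\norm{g(\xx)-g(\yy)}_1\ge\sum_{u\in S}\bigl(g_u(\xx)-g_u(\yy)\bigr)\ge m-\theta(\yy)\,m,
\]
which is \eqref{eq:lower}. For $\yy\in\Delta_n^\circ$ we have $\theta(\yy)<1$ by \eqref{eq:positive}, and injectivity follows. Taking $\xx=\yy+\varepsilon\zz$ with $\zz\in H$ and letting $\varepsilon\to0$ gives $\norm{J(\yy)\zz}_1\ge(1-\theta(\yy))\norm{\zz}_1$. So $J(\yy)$ is invertible on $H$.
\end{proof}

\begin{lemma}[\textbf{Determinant at a limit}]\label{lem:det}
If $\pp$ is the limit of a trajectory, then $\det J(\pp)\ge\prod_{w\in V}r_w(\pp)$.
\end{lemma}

\begin{proof}
Since $g_w(\xx)=\xx_wr_w(\xx)$, the row of $J(\pp)$ indexed by an inactive type $w$ has $r_w(\pp)\ge0$ on the diagonal and zeros elsewhere. Active types have $r_w(\pp)=1$. It therefore suffices to show that the principal submatrix on the active types has determinant at least $1$.

To compute this submatrix, keep the inactive coordinates at zero, so that only edges with two active endpoints carry flow. On such an edge $\pp_u=\pp_v$. Since $F_{uv}$ vanishes on the diagonal, the differential of $f_{v\to u}$ at $\pp$ is
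\[
\zz\mapsto k_{uv}(\zz_u-\zz_v),\qquad\text{where}\quad k_{uv}=k_{vu}=\pp_u^2\,\frac{\partial F_{uv}}{\partial a}(\pp_u,\pp_u)\ge0.
\]
The submatrix is thus $I+L$, where $L$ is the symmetric matrix of the quadratic form $\sum k_{uv}(\zz_u-\zz_v)^2$, summed over these edges. As $L$ is positive semidefinite, $\det(I+L)\ge1$.
\end{proof}

\subsection{Change of variables and average case analysis}

\begin{theorem}[\textbf{Main theorem}]\label{thm:zero}
Assume (A1)--(A3). For all $\xx\in\Delta_n$ outside a set of measure zero, the active types of $\lim_t g^t(\xx)$ form an independent set of $G$.
\end{theorem}

\begin{proof}
Fix an edge $uv$. As there are finitely many edges, it suffices to show that for almost every $\xx\in\Delta_n^\circ$ the types $u$ and $v$ are not both active in the limit. Define
\[
\psi(\xx)=|\xx_u-\xx_v|\prod_{w\ne u,v}\xx_w,
\qquad
D_t(\xx)=\prod_{k=0}^{t-1}\bigl|\det J(g^k(\xx))\bigr|.
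\]
The $n-1$ quantities $\xx_u-\xx_v$ and $\xx_w$ ($w\ne u,v$) are affine coordinates on $\Delta_n$, with values in $[-1,1]$. Hence $\psi^{-s}$ is integrable over $\Delta_n$ for each $s\in(0,1)$, where $0^{-s}=\infty$. By Lemma~\ref{lem:injective} we may change variables with $g^t$, and obtain for every $t$
\[
\int_{\Delta_n^\circ}\psi(g^t(\xx))^{-s}D_t(\xx)\,d\xx
=\int_{g^t(\Delta_n^\circ)}\psi^{-s}
\le\int_{\Delta_n}\psi^{-s}<\infty.
\]
By Fatou's lemma, almost every $\xx\in\Delta_n^\circ$ satisfies
\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}\ \psi(\xxt)^{-s}D_t(\xx)<\infty\qquad\text{for all rational }s\in(0,1).
\end{equation}

Now let $\xx\in\Delta_n^\circ$ have a limit $\pp$ in which $u$ and $v$ are active. We show that \eqref{eq:fatou} fails. Put $R=\prod_wr_w(\pp)$, which is positive by \eqref{eq:positive}. The positive sequences $\xxt_w$ and $D_t(\xx)$ have consecutive ratios $r_w(\xxt)$ and $|\det J(\xxt)|$, so their $t$-th roots tend to $r_w(\pp)$ and $|\det J(\pp)|$. Since $r_u(\pp)=r_v(\pp)=1$, Lemmas~\ref{lem:tie} and~\ref{lem:det} give
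\[
\limsup_{t\to\infty}\psi(\xxt)^{1/t}\le\rho R
\qquad\text{and}\qquad
\lim_{t\to\infty}D_t(\xx)^{1/t}\ge R
\]
for some $\rho\in(0,1)$. Choose a rational $s\in(0,1)$ so close to $1$ that $(\rho R)^s<R$. Then $\psi(\xxt)^{-s}D_t(\xx)\to\infty$, as required.
\end{proof}

\begin{corollary}[\textbf{Convergence to independent sets}]\label{cor:main}
Assume (A1)--(A3), and draw $\xx^{(0)}$ from a distribution on $\Delta_n$ that has a density, such as the uniform distribution. With probability one, the trajectory converges to a fixed point whose active types form an independent set. In particular, this holds for the dynamics of \cite{MPV}, and for the discrete-time global model \eqref{eq:kempe} with $\alpha>1$ and $0<q\le1$.
\end{corollary}

\begin{proof}
The limit exists and is fixed by Theorem~\ref{thm:pointwise}. The null set of Theorem~\ref{thm:zero} has probability zero under any distribution with a density.
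\end{proof}

\begin{remark}
Corollary 3.11 of \cite{MPV} calls the initial distribution ``atomless''. This has to be read as ``absolutely continuous'', which is what the proof there uses. The literal reading is false: if $G$ consists of an edge $uv$ and an isolated vertex, the uniform distribution on the segment $\xx_u=\xx_v>0$ has no atoms, yet every point of that segment is fixed and has $u$ and $v$ active.
\end{remark}

\begin{remark}\label{rem:flat}
Let $G$ be a single edge and $\varphi_{uv}(z)=z^3/4$. This satisfies the hypotheses of \cite[Theorem 3.7]{MPV}, but the Jacobian at $(\frac12,\frac12)$ is the identity. The unstable eigenvalue of \cite[Lemma 3.6]{MPV} thus requires a further assumption, such as $\varphi'_{uv}(0)>0$ on all edges. Under that assumption our proof becomes shorter still. The matrix $L$ is then nonzero whenever an edge survives, so $\det J(\pp)>R$. One can take $\rho=1$, choose $s$ with $R^s<\det J(\pp)$, and omit Lemma~\ref{lem:tie}.
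\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), two neighbors can both survive only by approaching a tie exponentially fast, and the dynamics does not contract volume enough for this to happen on a set of positive measure. The argument leaves the following questions unanswered.
\begin{itemize}
\item \textbf{Quantitative bounds:} Our rates depend on the trajectory. Can the integral bound in Theorem~\ref{thm:zero} be turned into an estimate for the time that a random population needs to come close to an independent set?
\item \textbf{Local interaction:} In the local model of \cite{KKOS}, the direction of a flow depends on the neighborhoods of its endpoints, and mass can move from a heavier type to a lighter one. Is there a volume argument for the convergent trajectories of that model?
\end{itemize}

\end{document}
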